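# The Limit Set of the Vanishing Discount Approach in Markov Control Processes with Unbounded Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the possible sets of limits of the relative discounted value functions of a Markov control process as the discount factor tends to one. We assume Borel spaces, a strongly continuous transition law, a lower semicontinuous, inf-compact and near-monotone cost, and Sennott's boundedness condition. No irreducibility or equicontinuity is assumed. We show that every sequence of relative value functions has a subsequence converging at every state, that every limit solves the average cost optimality equation, and that convergence at finitely many fixed states implies convergence everywhere. Up to isometry, the possible limit sets are exactly the nonempty compact subsets of the spaces $\mathbb R^d$ with the maximum norm. For additive-noise systems with quadratic cost, a quadratic majorant in Sennott's condition forces convergence, whereas any prescribed superquadratic majorant allows every connected limit set.

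**Key words:** Markov control processes, average cost, vanishing discount, relative value function, optimality equation

**AMS Subject Classifications:** 93E20, 90C40

## 1 Introduction

The vanishing discount approach to the average cost (AC) problem starts from the optimal discounted costs $V_\alpha$, forms $h_\alpha=V_\alpha-V_\alpha(\bar x)$, and lets $\alpha\to1$ along a sequence. Montes-de-Oca and Hernández-Lerma [14] compared several conditions under which this works on Borel spaces with unbounded costs. Their weakest condition, C1, goes back to Sennott [17] and essentially asks that $-N\le h_\alpha\le b$ for a finite function $b$. From $\liminf_n h_{\alpha_n}$ they obtain the optimality inequality and an AC-optimal policy. Their running example is an additive-noise system with quadratic cost, and in the scalar linear case that they work out, $h_\alpha$ converges.

We ask *how the outcome depends on the sequence*. Precisely, which sets can occur as
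$$\mathcal L:=\{h:\ h_{\alpha_n}\to h\ \text{pointwise on } X\ \text{for some }\alpha_n\to1\}\,?$$
Under the hypotheses of [14] alone, $\mathcal L$ can be empty (Example 5.5). We answer the question when the cost is also *near-monotone*, as it is in every system of the type just mentioned that satisfies C1. Under the continuity assumptions of [14], the positive results are

$$
\begin{array}{c}
\text{C1 and near-monotone cost}\\
\Downarrow\\
\mathcal L\text{ is nonempty, compact, and determined by finitely many states}\\
\Downarrow\\
\mathcal L\text{ is one point if the low-cost transition laws overlap,}\\
\text{or if the cost }c\text{ has compact level sets and }b=O(1+c).
\end{array}
$$

These results are sharp. Every nonempty compact subset of $\mathbb R^d$ occurs as $\mathcal L$. Every connected one occurs for a planar additive-noise system with $b(x)=O(1+|x|^2\omega(|x|))$, however slowly $\omega$ increases to infinity.

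We also obtain two facts asked about in [14], for near-monotone costs: C1 yields the optimality equation, and C1 implies the condition C2, in which $b$ must be integrable. Without near-monotonicity both fail; see [3] for the first and Example 5.5 for the second.

The lower limit used in [8,9,14,15] sidesteps the question of convergence. On uncountable spaces, convergent subsequences have been obtained from equicontinuity [10, §5.5] or convexity [14, Theorem 5.1]; see [8] for recent weakenings of equicontinuity. Other routes to the optimality equation with near-monotone or strictly unbounded costs are [4] (denumerable states and an irreducible policy), [2] (a minorization) and [5]. To our knowledge, the set $\mathcal L$ has not been described before.

We borrow three ideas. For finite state spaces, solutions of the optimality equation are determined on the critical classes, by a maximum principle [1,16]. A drift condition with uniform countable additivity gives finitely many ergodic measures [19]. Finally, the proof of Theorem 4.2 adapts the Mather measure argument of [6], which has been extended to degenerate diffusions [13] and to Euclidean space [12]. The counterexamples to convergence that we know in that literature use a nonconvex Hamiltonian [21] or a non-monotone discount term [7]. Ours have one controller and ordinary discounting.

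The model is introduced in §2. The structure theorem is proved in §3, the convergence criteria in §4, and the converse results in §5.

## 2 Markov Control Processes

**Markov control models.** The state space $X$ and the control set $A$ are Borel spaces. The set $\mathbb K=\{(x,a):a\in A(x)\}$ of admissible pairs is Borel, and the set $\mathbb F$ of measurable maps $f$ with $f(x)\in A(x)$ is nonempty. The transition law is $Q$, and $c\ge0$ is the finite cost per stage. We write $\mu(u)=\int u\,d\mu$ and $Qu(x,a)=\int u(y)Q(dy|x,a)$. For $f\in\mathbb F$, we put $c_f(x)=c(x,f(x))$ and $Q_f(x,\cdot)=Q(\cdot|x,f(x))$. Let $\mathbb K_r=\{(x,a)\in\mathbb K:c(x,a)\le r\}$.

**Performance criteria.** $V_\alpha(x)$ is the infimum, over all policies, of $E_x\sum_t\alpha^tc(x_t,a_t)$. The optimal average cost is the infimum of $\limsup_n n^{-1}E_x\sum_{t<n}c(x_t,a_t)$. We fix $\bar x\in X$ and put $h_\alpha=V_\alpha-V_\alpha(\bar x)$.

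**Assumption 2.1** ([14, Assumption 2.3]).

(a) $c$ is lower semicontinuous, and $\{a\in A(x):c(x,a)\le r\}$ is compact for all $x$ and $r$.

(b) $Qu$ is continuous on $\mathbb K$ for every bounded measurable $u$.

(c) $x\mapsto A(x)$ is upper semicontinuous.

**Condition C1.** Each $V_\alpha$ is finite. There are constants $M,N\ge0$ and $\alpha_0<1$, and a finite function $b\ge0$, such that
$$(1-\alpha)V_\alpha(\bar x)\le M,\qquad -N\le h_\alpha\le b\qquad(\alpha_0\le\alpha<1).$$

**Condition C2.** C1 holds with a measurable $b$ such that $Q_fb<\infty$ everywhere for some $f\in\mathbb F$. (By [14, Theorem 4.1], this is equivalent to the formulation in [14].)

**Lemma 2.2** ([10, Theorem 4.2.3], [14, Lemma 3.2 and Theorem 3.3]). *Suppose Assumption 2.1 and C1 hold.*

*(a) $V_\alpha$ is measurable and $V_\alpha=\min_a[c+\alpha QV_\alpha]$. The minimum is attained by a discount optimal $f_\alpha\in\mathbb F$.*

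*(b) The optimal average cost is a constant $j^*$, and $(1-\alpha)V_\alpha(x)\to j^*$ for every $x$.*

*(c) If $\alpha_n\to1$ and $h=\liminf_nh_{\alpha_n}$, then $c_f+Q_fh\le j^*+h$ for some $f\in\mathbb F$.*

In [14], part (b) is stated along a subsequence. Since every limit point is identified there with the optimal average cost, the full limit exists.

**Assumption 2.3** (near-monotone cost). $\mathbb K_r$ is compact for some $r>j^*$.

**Example 2.4** ([14, Example 2.5]). Let $x_{t+1}=F(x_t,a_t)+\xi_t$ on Euclidean spaces. Here $F$ is continuous, the $\xi_t$ are i.i.d. with a continuous density, and $c$ is the sum of positive definite quadratic forms in $x$ and in $a$. Then Assumption 2.1 holds and every $\mathbb K_r$ is compact.

Let $d^*$ be the supremum of the sizes of pairwise singular families among the measures $Q(\cdot|x,a)$ with $c(x,a)\le j^*$.

**Lemma 2.5.** *Under Assumptions 2.1 and 2.3, there is a probability $\lambda$ on $X$ such that:*

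*(a) $Q(\cdot|k)\ll\lambda$ for all $k\in\mathbb K$;*

*(b) if $E_n\downarrow E$ and $\lambda(E)=0$, then $Q(E_n|\cdot)\to0$ uniformly on $\mathbb K_r$.*

*Moreover, $d^*<\infty$.*

**Proof:** Let $\lambda=\sum_{n\ge1}2^{-n}Q(\cdot|k_n)$ with $\{k_n\}$ dense in $\mathbb K$. Part (a) follows from the continuity of $Q(E|\cdot)$, and (b) from Dini's theorem.

There is $\gamma>0$ such that $\lambda(E)<\gamma$ implies $Q(E|\cdot)<1$ on $\mathbb K_r$. Otherwise there are sets $E_n$ with $\lambda(E_n)<2^{-n}$, each carrying some $Q(\cdot|k)$ with $k\in\mathbb K_r$, and the sets $\bigcup_{m\ge n}E_m$ contradict (b). Finitely many pairwise singular measures have disjoint carriers, so $d^*\le1/\gamma$. $\square$

## 3 The Limit Set under C1

Assumptions 2.1 and 2.3 and C1 hold throughout this section. Put $v_\alpha=h_\alpha+N\ge0$ and $\rho_\alpha=(1-\alpha)(V_\alpha(\bar x)-N)$. Then
$$\rho_\alpha+v_\alpha=\min_a\,[c+\alpha Qv_\alpha],\qquad \varepsilon_\alpha:=\frac{|j^*-\rho_\alpha|}{r-j^*}\to0.\tag{3.1}$$
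Call $(v,f)$ a *superpair* if $v\ge0$ is finite and measurable, $f\in\mathbb F$, and
$$c_f+Q_fv\le j^*+v.\tag{3.2}$$
Lemma 2.2(c) provides superpairs with $v=h+N$. Iteration of (3.2) gives
$$V_\alpha\le v+\frac{j^*}{1-\alpha},\qquad \frac1n\sum_{t<n}Q_f^tc_f\le j^*+\frac vn.\tag{3.3}$$

**Lemma 3.1.** *There are $\alpha_1<1$ and $D<\infty$ such that, for every superpair $(v,f)$ and $\alpha\in[\alpha_1,1)$, we have $\varepsilon_\alpha\le1$ and the function $w_\alpha=(v_\alpha-(1+\varepsilon_\alpha)v)^+$ satisfies*
$$w_\alpha\le D,\qquad w_\alpha\le Q_fw_\alpha+r\varepsilon_\alpha.$$

**Proof:** There is $R$ such that $Q(\{v_\alpha>R\}|k)\le\frac12$ for all $k\in\mathbb K_r$ and $\alpha\ge\alpha_0$. Otherwise, for each $n$, this fails with $R=n$ for some $\alpha=\beta_n$. The sets $\{\sup_mv_{\beta_m}>n\}$ decrease to $\emptyset$ by C1, which contradicts Lemma 2.5(b).

Choose $\alpha_1\ge\alpha_0$ so that $\varepsilon_\alpha\le1$ for $\alpha\ge\alpha_1$. Put $C=\{c_f\le r\}$ and $u=v_\alpha-(1+\varepsilon_\alpha)v$. By (3.3), $u$ is bounded above. From (3.1), (3.2) and $v\ge0$,
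$$u\le\alpha Q_fu+(j^*-\rho_\alpha)-\varepsilon_\alpha(c_f-j^*)\le\alpha Q_fu+r\varepsilon_\alpha1_C.$$
Hence $w_\alpha\le\alpha Q_fw_\alpha+r\varepsilon_\alpha1_C$, which gives the second inequality.

Let $s=\sup w_\alpha<\infty$. Outside $C$ we have $w_\alpha\le\alpha s$. On $C$ we have $w_\alpha\le R+s/2+r$, because $w_\alpha\le v_\alpha$. Thus $s\le D:=2(R+r)$. $\square$

Let $\pi$ be an invariant probability of a kernel $P$. A set $E$ is *invariant* if $P1_E=1_E$ $\pi$-a.e., and $\pi$ is *ergodic* if every such set has measure 0 or 1.

**Lemma 3.2.** *Let $(v,f)$ be a superpair and $P=Q_f$.*

*(a) Every invariant probability $\pi$ of $P$ satisfies $\pi\ll\lambda$. Every set $E$ with $\pi(E)=1$ contains a state $x$ with $c_f(x)\le j^*$ and $P(x,E)=1$.*

*(b) Let $w$ be bounded and measurable, with $w\le Pw$. Then $w$ is $\pi$-a.e. constant for every ergodic $\pi$. For some ergodic $\pi$, this constant is $\sup_Xw$.*

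**Proof:** (a) We have $\pi=\pi P\ll\lambda$. By (3.3), $\pi(c_f\wedge k)\le\pi(k\wedge(j^*+v/n))$. Letting $n\to\infty$ and then $k\to\infty$ gives $\pi(c_f)\le j^*$. So $\{c_f\le j^*\}$ has positive measure, while $P(\cdot,E)=1$ a.e.

(b) For real $t$ we have $(w-t)^+\le P(w-t)^+$, with equality $\pi$-a.e. because the integrals agree. Hence $P(\cdot,\{w>t\})=0$ a.e. on $\{w\le t\}$, and $\{w\le t\}$ is invariant. This proves the first assertion.

For the second, let $w(x_n)\to s:=\sup w$ and choose integers $m_n\ge n(1+v(x_n))$. Let $\nu$ be the limit of $m_n^{-1}\sum_{t<m_n}P^t(x_n,\cdot)$ along a free ultrafilter, as a functional on bounded measurable functions. It is a finitely additive probability with $\nu P=\nu$ and $\nu(w)=s$. By (3.3), the set $C=\{c_f\le r\}$ has $\nu(C)\ge1-j^*/r>0$.

Let $\nu_c$ be the largest countably additive measure below $\nu$ [20]. The set function $E\mapsto\nu(1_CP1_E)$ lies below $\nu$, has mass $\nu(C)$, and is countably additive by Lemma 2.5(b). Hence $\nu_c\ne0$. Also, $\nu_cP$ is countably additive and lies below $\nu$, so $\nu_cP\le\nu_c$. The masses agree, so $\nu_cP=\nu_c$. Since $\nu_c(s-w)\le\nu(s-w)=0$, the normalization $\pi$ of $\nu_c$ is invariant and $w=s$ $\pi$-a.e.

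The normalized restriction of $\pi$ to an invariant set of positive measure is again invariant. By (a), there are at most $d^*$ disjoint such sets. Restricting $\pi$ to a member of a family of maximal size gives an ergodic measure. $\square$

We can now prove the structure theorem.

**Theorem 3.3.** *Suppose that Assumptions 2.1 and 2.3 and C1 hold. Then C2 holds, and:*

*(a) Every sequence $\alpha_n\to1$ has a subsequence along which $h_{\alpha_n}$ converges at every state.*

*(b) Every $h\in\mathcal L$ satisfies the optimality equation $j^*+h=\min_a[c+Qh]$ at every state.*

*(c) There are states $z_1,\dots,z_d$, with $1\le d\le d^*$ and $\min_ac(z_i,a)\le j^*$, such that*
$$\sup_X(h-h')=\max_i\,(h-h')(z_i)\qquad\text{for all }h,h'\in\mathcal L.\tag{3.4}$$

*(d) A sequence $h_{\alpha_n}$ with $\alpha_n\to1$ converges everywhere if and only if it converges at $z_1,\dots,z_d$. With the distance $\sup|h-h'|$, the set $\mathcal L$ is isometric to a nonempty compact subset of $(\mathbb R^d,\|\cdot\|_\infty)$. It is connected if each $\alpha\mapsto h_\alpha(z_i)$ is continuous near 1.*

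**Proof:** For any superpair $(v,f)$, Lemma 3.1 gives $h_\alpha\le2v+D$ for $\alpha\ge\alpha_1$. Since $Q_fv<\infty$, C2 holds.

(a) Write $v_n=v_{\alpha_n}$ and $\varepsilon_n=\varepsilon_{\alpha_n}$, and assume $\alpha_n\ge\alpha_1$. For infinite $I\subset\mathbb N$, let $\underline v_I$ and $\overline v_I$ be the lower and upper limits of $v_n$ along $I$. By Lemmas 2.2(c) and 3.1, $0\le\overline v_I-\underline v_I\le D$. Put $\Delta(I)=\lambda(\overline v_I-\underline v_I)$.

Choose $\mathbb N=I_1\supset I_2\supset\cdots$ so that $\Delta(I_{k+1})$ is within $1/k$ of the infimum of $\Delta$ over the infinite subsets of $I_k$. Let $I$ be a diagonal set, so that $I\setminus I_k$ is finite for each $k$. For infinite $I'\subset I$,
$$\Delta(I')\ge\Delta(I_{k+1})-1/k\ge\Delta(I)-1/k\qquad\text{for all }k.$$
Therefore
$$\overline v_{I'}-\underline v_{I'}=\overline v_I-\underline v_I\quad\lambda\text{-a.e., for every infinite }I'\subset I.\tag{3.5}$$

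Let $v=\underline v_I$, let $(v,f)$ be a superpair, and put $P=Q_f$ and $w=\overline v_I-v$. Since $v_n\le2v+D$, the reverse Fatou lemma and (3.1) give $\overline v_I\le c_f-j^*+P\overline v_I$. Subtracting (3.2) gives $w\le Pw$. By Lemma 3.2, there is an invariant $\pi\ll\lambda$ with $w=\sup w$ $\pi$-a.e.

Let $w_n=(v_n-(1+\varepsilon_n)v)^+\in[0,D]$. Since $v$ is the lower limit, $w_n-(v_n-v)\to0$ pointwise along $I$. Pass to a subsequence along which $w_n$ converges weakly\* in $L^\infty(\lambda)$. By Lemma 2.5(a), $Pw_n$ then converges at every state. By Lemma 3.1, the function $Pw_n+r\varepsilon_n-w_n$ is nonnegative, and its $\pi$-integral is $r\varepsilon_n\to0$. So along a further subsequence $I'$, the functions $w_n$, and hence the $v_n$, converge $\pi$-a.e.

By (3.5), $w=0$ $\pi$-a.e. Thus $\sup w=0$, and $v_n$ converges everywhere along $I$.

(b) Let $v=h+N=\lim v_{\alpha_n}$. Lemma 2.2(c) gives $f^h\in\mathbb F$ such that $(v,f^h)$ is a superpair. It remains to show that $j^*+v\le c+Qv$ on $\mathbb K$. This is trivial where $Qv=\infty$. Elsewhere it follows from (3.1) by dominated convergence, since $v_{\alpha_n}\le2v+D$.

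(c) Let $h,h'\in\mathcal L$. Lemma 3.1 gives $|h-h'|\le D$, and (b) gives
$$h'-h\le Q_{f^h}(h'-h).$$
Let $\Pi$ be the set of ergodic probabilities of all the kernels $Q_{f^h}$, $h\in\mathcal L$. Apply Lemma 3.2(b) to $h'-h$ and $h''-h$. It shows that, for every $\pi\in\Pi$, *every* difference $h'-h''$ of members of $\mathcal L$ is $\pi$-a.e. constant. It also shows that $\sup(h'-h)=\pi(h'-h)$ for some $\pi\in\Pi$.

By Lemma 3.2(a), a pairwise singular family in $\Pi$ has at most $d^*$ members. Let $\pi_1,\dots,\pi_d$ be a maximal one. Each $\pi\in\Pi$ fails to be singular with some $\pi_i$, and then the two measures assign the same constant to every difference. Hence
$$\sup_X(h-h')=\max_i\pi_i(h-h').$$

In particular, $\mathcal L$ is isometric to a subset of $\mathbb R^d$, so it has a countable dense subset $\mathcal L_0$. There is a set $E_i$ of full $\pi_i$-measure on which $h-h'=\pi_i(h-h')$ for all $h,h'\in\mathcal L_0$. By uniform approximation, this holds for all $h,h'\in\mathcal L$. Choose $z_i\in E_i$ as in Lemma 3.2(a).

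(d) By (3.4), a member of $\mathcal L$ is determined by its values at the $z_i$. Together with (a), this proves the first assertion. It also shows that $h\mapsto(h(z_i))_i$ is an isometry onto the cluster set, as $\alpha\to1$, of the bounded curve $(h_\alpha(z_i))_i$. That set is nonempty and compact, and it is connected if the curve is continuous. $\square$

**Remark 3.4.** By (a), the function $\liminf_nh_{\alpha_n}$ of [14] is the pointwise minimum of those members of $\mathcal L$ that the sequence approaches.

## 4 Sufficient Conditions for Convergence

Our first criterion concerns the transition law, and the second the growth of $b$.

**Corollary 4.1.** *Under the hypotheses of Theorem 3.3, suppose that no two of the measures $Q(\cdot|x,a)$ with $c(x,a)\le j^*$ are mutually singular. Then $h_\alpha$ converges pointwise as $\alpha\to1$.*

**Proof:** Here $d=1$. Applying (3.4) to $h-h'$ and to $h'-h$ shows that $h-h'$ is constant, and it vanishes at $\bar x$. $\square$

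For a probability $\mu$ on $\mathbb K$, let $\mu_X$ be its marginal on $X$. Let $\mathcal M$ be the set of $\mu$ with $\mu_X=\mu Q$ and $\mu(c)\le j^*$. Let $\mathcal U$ be the set of measurable functions $u$ on $X$ that are bounded below and satisfy:

- $u\le L'(1+c)$ on $\mathbb K$, for some constant $L'>0$;
- $j^*+u\le c+Qu$ on $\mathbb K$;
- $\mu_X(u)\le0$ for all $\mu\in\mathcal M$.

**Theorem 4.2.** *Suppose that Assumption 2.1 and C1 hold, that every $\mathbb K_r$ is compact, and that $b(x)\le L(1+c(x,a))$ on $\mathbb K$ for some $L$. Then $u_\alpha:=V_\alpha-j^*/(1-\alpha)$ converges pointwise to the greatest element of $\mathcal U$. In particular, $h_\alpha$ converges.*

**Proof:** Let $\mu\in\mathcal M$, and use the randomized stationary policy obtained by disintegrating $\mu$. It gives $(1-\alpha)\mu_X(V_\alpha)\le\mu(c)$. Since $V_\alpha\ge V_\alpha(\bar x)-N$, we conclude that
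$$\mu(c)=j^*,\qquad\mu_X(u_\alpha)\le0.\tag{4.1}$$

Fix $x$. Let $\mu_\alpha=(1-\alpha)\sum_t\alpha^t\,\mathrm{Law}(x_t,a_t)$ under $f_\alpha$, starting from $x$, and let $\pi_\alpha$ be its marginal on $X$. Then
$$\mu_\alpha(c)=(1-\alpha)V_\alpha(x)\to j^*,\qquad\pi_\alpha=(1-\alpha)\delta_x+\alpha\mu_\alpha Q.\tag{4.2}$$
Suppose $u$ is bounded below and has the first two properties defining $\mathcal U$. Integrating $j^*+u\le c+Qu$ against $\mu_\alpha$ and using (4.2) gives
$$\alpha u_\alpha(x)\ge u(x)-\pi_\alpha(u).\tag{4.3}$$

Take $u\in\mathcal L$ and $x=\bar x$. Since $\pi_\alpha(u)\le L(1+\mu_\alpha(c))$, the numbers $u_\alpha(\bar x)$ are bounded below as $\alpha\to1$. By (3.3) they are also bounded above. By Theorem 3.3, every sequence therefore has a subsequence along which $u_\alpha=h_\alpha+u_\alpha(\bar x)$ converges pointwise to some $u_*$. By Theorem 3.3(b), (4.1) and Fatou's lemma, $u_*\in\mathcal U$.

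It remains to show that $u_*(x)\ge u(x)$ for all $u\in\mathcal U$ and $x\in X$. The measures $\mu_\alpha$ are tight, so along a further subsequence they converge weakly to some $\mu$ with $\mu(c)\le j^*$. By (4.2) and strong continuity, $\pi_\alpha\to\mu Q$ setwise. Hence $\mu_X=\mu Q$ and $\mu\in\mathcal M$.

For every $k>0$,
$$u\le u\wedge L'(1+k)+L'(c-c\wedge k).$$
Setwise convergence and the lower semicontinuity of $c\wedge k$ give
$$\limsup\pi_\alpha(u)\le\mu_X(u)+L'\big(j^*-\mu(c\wedge k)\big).$$
Letting $k\to\infty$ and using (4.1), we get $\limsup\pi_\alpha(u)\le0$. Now (4.3) gives $u_*(x)\ge u(x)$. $\square$

**Example 4.3.** In Example 2.4, suppose that C1 holds. Then $h_\alpha$ converges if the noise density is a.e. positive. It also converges, whatever the density, if $b(x)=O(1+|x|^2)$.

## 5 Further Results

We now show that §§3 and 4 cannot be improved. The space $\mathbb R^d$ containing $\Gamma$ below carries the maximum norm.

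**Theorem 5.1.** *Let $\Gamma\subset\mathbb R^d$ be nonempty and compact. There is a model with denumerably many states and at most two actions per state in which C1 holds, every $\mathbb K_r$ is finite, and $\mathcal L$ is isometric to $\Gamma$.*

**Theorem 5.2.** *Let $\Gamma\subset\mathbb R^d$ be nonempty, compact and connected. Let $\omega:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. There is a system on $\mathbb R^2$,*
$$x_{t+1}=F(x_t)+\xi_t,\qquad c(x,a)=|x|^2+|a|^2,$$
*with smooth $F$ and a smooth symmetric noise density of finite variance, such that C1 holds with $b(x)=\mathrm{const}\cdot(1+|x|^2\omega(|x|))$ and $\mathcal L$ is isometric to $\Gamma$. If $d=1$, the system can be taken scalar.*

Both proofs use the same building block.

**Stars.** Fix $B\ge2$, $p_0=1/8$, and numbers $0<p_m\le p_{m-1}^5$. For $m\ge1$, put
$$q_m=p_{m-1},\qquad B_m=2^mB,\qquad\Lambda_m=4B_mq_m/p_m.$$
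A *star* is an uncontrolled chain with a *hub* $o$, of level 0, and two states $[m],[m]'$ of each level $m\ge1$. Its transitions are as follows.

- From $o$ it moves to $[m]$ with probability $p_m$, and otherwise stays.
- From $[m]$ it moves to $[m]'$.
- From $[m]'$ it moves to $o$ with probability $q_m$, and otherwise stays.

The return time $\sigma$ to $o$ has mean $\tau=1+\sum_{m\ge1}p_m(1+1/q_m)\in(1,2)$.

Let $(s_m)$ be a real sequence with $s_0=0$ whose increments $t_m=s_m-s_{m-1}$ satisfy $|t_m|\le B_m/2$. The costs are
$$c(o)=1,\qquad c([m])=\tau(B_m+t_m)\frac{q_m}{p_m},\qquad c([m]')=\tau(B_m-t_m)\frac{q_m^2}{p_m}.$$
The total expected cost of an excursion does not depend on $t_m$; only its timing does.

Put $U(\alpha)=1/(1-E\alpha^\sigma)$ and $\varphi_m(\alpha)=q_m/(1-\alpha+\alpha q_m)$. The numbers $\varphi_m\in(0,1)$ decrease in $m$, and
$$1-\varphi_m\le(1-\alpha)/q_m,\qquad\varphi_m\le q_m/(1-\alpha).\tag{5.1}$$

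**Lemma 5.3.** *In a star, $(1-\alpha)V_\alpha(o)\le2B$, and all costs outside the hub exceed $2B$. For $x$ of level $m\ge1$,*
$$0\le V_\alpha(x)-V_\alpha(o)\le\Lambda_m.\tag{5.2}$$
*If $V^0_\alpha$ denotes the value at the hub when $s\equiv0$, then*
$$V_\alpha(o)=V^0_\alpha+\kappa(\alpha)\sum_mt_m\varphi_m(\alpha),\tag{5.3}$$
*where $\kappa(\alpha):=\tau\alpha(1-\alpha)U(\alpha)$ is at most 2 and tends to 1.*

**Proof:** A cycle has expected cost $1+2\tau\sum_m B_mq_m\le1+4B/3\le2B$, and $(1-\alpha)U\le1$. This gives the first bound. Costs at level $m$ are at least $B_m/(2q_m^3)>2B$.

Until the hub is reached, each step therefore costs more than $(1-\alpha)V_\alpha(o)$, which gives the lower bound in (5.2). The expected cost of reaching the hub is at most $2\tau B_mq_m/p_m\le\Lambda_m$, which gives the upper bound.

Finally,
$$V_\alpha(o)=U(\alpha)\Big[1+\sum_mp_m\Big(\alpha c([m])+\frac{\alpha^2c([m]')}{1-\alpha+\alpha q_m}\Big)\Big].\tag{5.4}$$
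The coefficient of $t_m$ in the bracket is $\tau\alpha q_m(1-\alpha\varphi_m)=\tau\alpha(1-\alpha)\varphi_m$. Since $(1-\alpha)U\to1/\tau$, (5.3) follows. $\square$

**Proof of Theorem 5.1.** Choose a sequence $(s^1_m,\dots,s^d_m)$, $m\ge1$, in $\Gamma$ whose cluster set is $\Gamma$. Put $s^0\equiv0$, and take $B$ so large that all $|t^i_m|\le B$. Form the disjoint union of the stars for $s^0,\dots,s^d$, with hubs $o_0=\bar x,o_1,\dots,o_d$.

Put $\beta_m=1-q_m^2$. In every star, attach to $[m]$ a ladder with rungs $k=0,1,\dots$, where rung 0 is $[m]$ itself and keeps its original action. Add the following actions.

- At any rung $k$, one may *climb* to rung $k+1$, at cost $3B+m+\beta_m^{-k}/(k+1)^2$.
- At a rung $k\ge1$, one may *return* to rung 0, at cost $2(k+1)\Lambda_m\beta_m^{-k}$.

Every $\mathbb K_r$ is finite. The arguments of Lemma 5.3 still give $(1-\alpha)V_\alpha(o)\le2B$ and (5.2). On a ladder, $V_\alpha-V_\alpha(o)$ lies between 0 and the return cost plus $\Lambda_m$.

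If $\alpha>\beta_m$, climbing from $[m]$ is not optimal. Climbing forever has infinite cost. Returning from rung $k$ costs at least
$$2(k+1)\Lambda_m+\alpha^{k+1}V_\alpha([m])>V_\alpha([m]),$$
because $(1-\alpha)V_\alpha([m])\le2B+\Lambda_m<2\Lambda_m$. If $\alpha\le\beta_m$, climbing forever shows that $V_\alpha([m])\le(3B+m+2)/q_m^2$.

Now let $\beta_n<\alpha\le\beta_{n+1}$. Formula (5.4) holds with two changes. The terms with $m>n$ become $\alpha p_mV_\alpha([m])$. The factor $U$ becomes a factor $U_n$, common to all the stars, with
$$0\le\frac1{U_n}-\frac1U\le\sum_{m>n}p_m\le2q_{n+1}^5=o(1-\alpha).$$
So $(1-\alpha)U_n\to1/\tau$. Since $U_n\le q_{n+1}^{-2}$, the terms with $m>n$ contribute at most $\sum_{m>n}(3B+m+2)q_m\to0$. By (5.1), $\sum_{m\le n}(1-\varphi_m)\le2q_n$. Therefore
$$h_\alpha(o_i)=(1+o(1))\sum_{m\le n}t^i_m\varphi_m(\alpha)+o(1)=s^i_n+o(1).$$

Thus C1 holds, and $(h_\alpha(o_i))_{i\ge1}$ has cluster set $\Gamma$. Since $j^*\le2B$, the states $z_i$ of Theorem 3.3 are hubs. By Theorem 3.3(a) and (c), $\mathcal L$ is isometric to $\Gamma$. $\square$

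**Proof of Theorem 5.2.** *Step 1: the stars.* Since $\Gamma$ is connected, any two of its points are joined by a finite chain in $\Gamma$ with arbitrarily small steps. So we can choose the sequences $s^i$ as in the previous proof, now with $t^i_m\to0$. Let $n=n(\alpha)$ be the largest $m$ with $q_m\ge1-\alpha$. By (5.1),
$$\Big|\sum_mt^i_m\varphi_m(\alpha)-s^i_n\Big|\le2\sum_m|t^i_m|\,2^{-|m-n|}\to0.$$
By (5.3), the vector of differences between the values at $o_1,\dots,o_d$ and the value at $o_0$ has cluster set $\Gamma$.

*Step 2: placing them in the plane.* Take distinct unit vectors $e_0,\dots,e_d$; if $d=1$, we may use $\pm1\in\mathbb R$. Identify a state $x$ of star $i$ with the point $\sqrt{c(x)}\,e_i$, and let $Z$ be the set of these points. Put
$$R_0=3,\qquad\Lambda_0=16,\qquad R_m=q_m/\sqrt{p_m}\ \ (m\ge1),\qquad G_m=\sqrt{\Lambda_m}.$$
For $m\ge1$,
$$\tfrac12B_mR_m^2\le c([m]')\le3B_mR_m^2,\qquad4B_mR_m^2\le c([m])\le\tfrac34\Lambda_m.$$
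Hence, if $B$ is large enough, the origin and the points of level $m$ are at mutual distance at least $4R_m$. The required size of $B$ does not depend on the $p_m$. Fix such a $B$, and then choose the $p_m$ successively so small that
$$R_m\ge4G_{m-1},\qquad\omega(R_m/2)\ge2^m/q_m.\tag{5.5}$$

Let $\zeta$ take each of the values $\pm R_me_0$ with probability $p_m/2$, for $m\ge0$, and the value 0 otherwise. Call $m$ the *index* of $\pm R_me_0$, and give the value 0 index 0. Note that $E|\zeta|^2=9/8+\sum_mq_m^2<\infty$. The *stage* of a sum $z+\zeta$, $z\in Z$, is the larger of the level of $z$ and the index of $\zeta$.

The finitely many sums of stage 0 are distinct. Let $5\varrho\le2$ be their least mutual distance. We claim that all the sums are at mutual distance at least $5\varrho$, and that those of stage $m\ge1$ have norm in $[3R_m/4,G_m]$.

Indeed, by induction and (5.5), the sums of stage at most $m$ fall into groups that are at least $R_m/2$ apart:

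- the sums of lower stage, which lie within $R_m/4$ of the origin;
- two translates, by $\pm R_me_0$, of the points of $Z$ of lower level;
- for each $z$ of level $m$, the points $z+\zeta$ with $|\zeta|\le R_m$.

Within each group, distances are at least $5\varrho$. The norm bounds follow from this list, so the claim holds.

*Step 3: the system.* Define $T(z,\zeta)\in Z$ within each star as follows. The hub goes to $[m]$ if $|\zeta|=R_m$ with $m\ge1$. The state $[m]$ always goes to $[m]'$. The state $[m]'$ goes to the hub if $|\zeta|=R_{m-1}$. In all other cases the state stays. This reproduces the transitions of the star.

Let $\xi=\zeta+\eta$, where $\eta$ is independent of $\zeta$ and has a smooth symmetric density supported in $\{|\eta|\le\varrho\}$. Choose $\varrho'\in(\varrho,3\varrho/2)$ so that every translate of the shell $\{\varrho<|x|<\varrho'\}$ has $\eta$-probability at most $\frac12$. Let $\chi$ be smooth, with values in $[0,1]$, equal to 1 on $\{|x|\le\varrho\}$ and to 0 on $\{|x|\ge\varrho'\}$. Define
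$$F(x)=e_0+\sum_{z,\zeta}\chi(x-z-\zeta)\,\big(T(z,\zeta)-e_0\big).$$

The process $y_t=F(x_t)$ is a Markov chain, with $y_{t+1}=F(y_t+\xi_t)$. On $Z$, it is the union of the stars, with cost $|y|^2$. Off the shells around the sums, $F$ takes values in $Z$, and a ball of radius $\varrho$ meets at most one shell. Hence
$$P_y(y_1\notin Z)\le\tfrac12\qquad\text{for every }y.\tag{5.6}$$
The control $a=0$ is optimal. With $W_\alpha(y)=E_y\sum_t\alpha^t|y_t|^2$ and $\bar x=e_0$,
$$V_\alpha(x)=|x|^2+\alpha W_\alpha(F(x))+\frac{\alpha E|\xi|^2}{1-\alpha},$$
$$h_\alpha(x)=|x|^2-1+\alpha\big[W_\alpha(F(x))-W_\alpha(e_0)\big].\tag{5.7}$$

*Step 4: verification of C1.* Let $\Lambda(y)=\Lambda_m$ for the least $m$ with $|y|\le G_m$. Thus $|y|^2\le\Lambda(y)$, and $\Lambda=\Lambda_m$ at the points of level $m$.

If $x$ is within $\varrho'$ of a sum of stage $m\ge1$, then $|x|\ge R_m/2$ and $\Lambda(F(x))\le\Lambda_m$. For all other $x$, we have $\Lambda(F(x))=\Lambda_0$. Since $\Lambda_m=4BR_m^22^m/q_m$, (5.5) gives
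$$\Lambda(F(x))\le16+16B|x|^2\omega(|x|).\tag{5.8}$$

Suppose $\Lambda(y)=\Lambda_m$ and $\zeta$ has index $l$, and put $k=\max(m,l)$. Then $|y+\xi|<2G_k\le R_{k+1}/2$, so $\Lambda(y_1)\le\Lambda_k\le\Lambda(y)+\Lambda_l$. The mean $\bar\Lambda=E\Lambda_l$ is finite, because $p_l\Lambda_l=4B_lq_l$ for $l\ge1$. Put $\Lambda'=\Lambda+4\bar\Lambda$. By (5.6),
$$E_y[\Lambda'(y_1);\,y_1\notin Z]\le\tfrac34\Lambda'(y),\qquad E_y\Lambda'(y_1)\le2\Lambda'(y).$$
So the entrance time $\sigma_Z$ into $Z$ satisfies $E_y\sigma_Z\le2$ and $E_y\sum_{t\le\sigma_Z}\Lambda'(y_t)\le9\Lambda'(y)$. With Lemma 5.3, this gives
$$\min_iW_\alpha(e_i)-4B\le W_\alpha(y)\le\max_iW_\alpha(e_i)+9\Lambda'(y).$$
By Step 1, (5.7) and (5.8), C1 holds with the stated $b$.

*Step 5: the limit set.* Since $F(e_i)=e_i$, Step 1 and (5.7) show that $(h_\alpha(e_i))_{i\ge1}$ has cluster set $\Gamma$. Let $h,h'\in\mathcal L$. By Theorem 3.3, $(h-h')(x_t)$ is a bounded martingale. By (5.7), it is a function of $y_t$, and $y_t$ almost surely reaches a hub. Optional stopping gives $\sup|h-h'|=\max_i|(h-h')(e_i)|$. Hence $\mathcal L$ is isometric to $\Gamma$. $\square$

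**Remark 5.4.** The conclusion about $\mathcal L$ persists in a system whose drift can be steered to any point in one step. Replace $F(x)$ by
$$F(x)+(|a|-\vartheta(x))^+\,a/|a|,$$
where $\vartheta>0$ is continuous and $\vartheta^2\ge b+N+M$. Fix $\alpha\ge\alpha_0$. Let $\widetilde V_\alpha\le V_\alpha$ be the new value function, and put $g=\inf V_\alpha-\inf\widetilde V_\alpha\ge0$.

From the first time that it uses $|a|>\vartheta(x)$, a policy pays at least $\vartheta(x)^2+\alpha\inf\widetilde V_\alpha\ge V_\alpha(x)-\alpha g$. Hence $\widetilde V_\alpha\ge V_\alpha-\alpha g$. This forces $g=0$, and so $\widetilde V_\alpha=V_\alpha$.

Our last example shows that neither near-monotonicity nor strong continuity can be dropped from Theorem 3.3.

**Example 5.5.** Take $B=2$. For $k\ge1$, let star $k$ have $s_m=2^k1_{\{m=k\}}$, and let star $\infty$ have $s\equiv0$. Denote the hubs by $o_k$, and put $\bar x=o_\infty$. Adjoin the Cantor set $\Theta=\{0,1\}^{\mathbb N}$, with cost 0. From $\theta\in\Theta$, the chain moves to $o_k$ with probability $2^{-k}\theta_k$, and otherwise to $o_\infty$. By (5.3),
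$$h_\alpha(o_k)=\kappa(\alpha)\,2^k(\varphi_k-\varphi_{k+1}),$$
$$h_\alpha(\theta)=-(1-\alpha)V^0_\alpha+\alpha\kappa(\alpha)\sum_k\theta_k(\varphi_k-\varphi_{k+1}).$$
Together with (5.2), this gives C1.

For any $\alpha_n\to1$, the matrix $\varphi_k(\alpha_n)-\varphi_{k+1}(\alpha_n)$ is nonnegative, its columns tend to 0, and its row sums tend to 1. By Steinhaus's theorem [18], such a matrix transforms some sequence of zeros and ones into a divergent sequence. So $h_{\alpha_n}(\theta)$ diverges for some $\theta$, and $\mathcal L=\emptyset$.

At $\alpha=1-q_k$ we have $\varphi_k-\varphi_{k+1}\ge1/4$. So any majorant satisfies $b(o_k)\ge2^k/8$ for large $k$, and $Qb=\infty$ at $\theta=(1,1,\dots)$. Thus C2 fails.

The index set $\mathbb N\cup\{\infty\}$ of the stars can be given two topologies.

- With the discrete topology, Assumption 2.1 holds, and only Assumption 2.3 fails.
- With the one-point compactification, $c$ is continuous, every $\mathbb K_r$ is compact, and $Q$ is weakly continuous. This is within the setting of [14, Assumption 2.3′].

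## 6 Concluding Remarks

Under C1, strong continuity and near-monotonicity, the dependence of the vanishing discount limit on the chosen sequence reduces to finitely many real numbers. Compactness is the only restriction, up to isometry, on the set that these numbers fill. The examples make the oscillation out of rare excursions whose expected costs agree and whose timing differs. The bound $b=O(1+c)$ of Theorem 4.2 excludes this mechanism.

For Example 2.4 we have realized every connected limit set. The disconnected ones of Theorem 5.1 use jumps of $\alpha\mapsto V_\alpha$, and we have not determined which of them occur in that narrower class. We also do not know which compact metric spaces occur under weak continuity with the equicontinuity hypotheses of [10, §5.5].
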